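# On the failure rate of semidefinite programming relaxations at the threshold of $(2+p)$-SAT

Claude

*Autonomous unpublished manuscript*

De Klerk and van Maaren observed that the semidefinite gap relaxation detects most unsatisfiable random $(2+p)$-SAT formulae at the satisfiability threshold when $p$ is below $0.4$, and suggested that this persists for large formulae. We ask whether the failure rate tends to zero, for this or for a stronger relaxation. For every fixed $0<p<2/5$ we show that the failure rate at the threshold is bounded away from zero for the gap relaxation, the Karloff–Zwick relaxation and every fixed level of the Lasserre hierarchy. The reason is that any given minimally unsatisfiable set of 3-clauses occurs, in subdivided form, as the only obstruction to satisfiability with probability bounded away from zero. For fixed $0<p<1/4$ we also determine what the relaxations detect. At every clause/variable ratio, with high probability, the gap and Karloff–Zwick relaxations are infeasible precisely when the 2-clauses alone are unsatisfiable, while any Lasserre level tending to infinity is exact.

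**Keywords:** satisfiability, semidefinite programming, random formulae, Lasserre hierarchy, phase transition

## 1. Introduction

The *gap relaxation* of de Klerk, van Maaren and Warners [6] associates a semidefinite feasibility problem with a CNF formula. It decides 2-SAT, but it cannot refute a formula that has only 3-clauses. De Klerk and van Maaren [5] therefore tested it, and the stronger relaxation of Karloff and Zwick [11], on random $(2+p)$-SAT formulae. These have $n$ variables and $m$ clauses, a fraction $p$ of length three and the rest of length two.

One quantity measured in [5] is the *failure rate*: the probability that the relaxation is feasible, given that the formula is unsatisfiable. At the observed threshold, with up to 200 variables, this rate was small for $p$ below about $0.4$. The authors expected the same of large formulae. Indeed, Achlioptas et al. [1] proved that for $p\leqslant 2/5$ the threshold is that of the 2-clauses alone, namely $m/n=1/(1-p)$. At any other fixed ratio the gap relaxation is therefore exact with high probability.

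This argument does not apply at the threshold, where the failure rate was measured. Call $m=m(n)$ *critical* if $(1-p)m=n+O(n^{2/3})$. We prove the following for fixed $p$.

- If $0<p<2/5$ and $m$ is critical, then the failure rate is bounded away from zero for the gap relaxation, the Karloff–Zwick relaxation and each fixed level of the Lasserre hierarchy (theorem 4.2). This follows from a structural result: a subdivision of any prescribed minimally unsatisfiable set of 3-clauses is the only obstruction with probability bounded away from zero (theorem 4.1).
- If $0<p<1/4$ and $m$ is arbitrary, then with high probability the gap and Karloff–Zwick relaxations are feasible if and only if the 2-clauses are satisfiable (theorem 6.2).
- If $0<p<1/4$ and $m$ is critical, then the failure rate of Lasserre level $d(n)$ tends to zero if and only if $d(n)\to\infty$ (theorem 6.2).

The closest earlier results concern pure 2-SAT. Bollobás et al. [3] found its scaling window, and the limiting behaviour inside the window is the subject of [10]. Kim [12] studied its pure literal core. Dovgal [7] showed that its contradictory components have cubic kernels in the subcritical phase. Basse-O'Connor and Skjøtt [2] showed that $n^{1/3}$ is the scale at which fixing variables affects critical 2-SAT; lemma 3.1 below is a related statement in the presence of 3-clauses. Theorem 4.1 is modelled on the appearance of subdivided cubic graphs in the critical random graph [14].

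Grigoriev [9] and Schoenebeck [15] proved that the Lasserre hierarchy fails at every fixed level on suitable sets of 3-clauses, including random ones well above the threshold. We use their formulae as the patterns to be subdivided.

### Outline

Section 2 defines the relaxations and the random models. Section 3 shows that a critical formula can be satisfied, with probability bounded below, without using a prescribed set of $O(n^{1/3})$ variables. The lower bound on the failure rate follows in section 4. In section 5 we construct solutions of the Karloff–Zwick relaxation, and in section 6 we show that the construction applies when $p<1/4$.

## 2. Relaxations and random formulae

### The gap and Karloff–Zwick relaxations

Both relaxations ask for a unit 'truth' vector $v_T$ and a unit vector $v_z$ for each literal $z$, with $v_{\neg z}=-v_z$. A 2-clause $z_1\vee z_2$ gives the equation

$$(v_T-v_{z_1})\cdot(v_T-v_{z_2})=0. \tag{1}$$

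In the Karloff–Zwick (K–Z) relaxation, a 3-clause $z_1\vee z_2\vee z_3$ gives the inequality

$$(v_T-v_{z_1})\cdot(v_{z_2}+v_{z_3})\geqslant 0 \tag{2}$$

and its two cyclic shifts. The gap relaxation keeps only the sum of these three inequalities. Thus K–Z feasibility implies gap feasibility. Gap feasibility in turn implies that the 2-clauses are satisfiable [6].

### The Lasserre hierarchy

For a clause $\mathbf C$, let $f_{\mathbf C}$ be the function on $\{-1,1\}^n$ that equals 1 where $\mathbf C$ is false and 0 elsewhere. Level $d\geqslant3$ of the hierarchy [13] asks for a linear functional $L$ on the functions of degree at most $2d$ such that

$$L(1)=1,\qquad L(g^2)\geqslant0\quad(\deg g\leqslant d),\qquad L(f_{\mathbf C}\,g)=0\quad(\deg g\leqslant 2d-|\mathbf C|)$$

for all clauses $\mathbf C$ of the formula. For every $d$ there is an unsatisfiable set of 3-clauses for which level $d$ is feasible [9,15].

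A nonnegative function of at most $d$ variables is the square of a function of degree at most $d$. On the variables of a clause, $L$ is therefore the expectation under a distribution on satisfying assignments. Hence feasibility of level $d$ implies K–Z feasibility.

Likewise, if a resolution step involving at most $d$ variables derives $\mathbf C''$ from $\mathbf C$ and $\mathbf C'$, then $L(f_{\mathbf C''})\leqslant L(f_{\mathbf C})+L(f_{\mathbf C'})$. A refutation made of such steps would give $L(1)\leqslant0$. An unsatisfiable formula with $b$ 3-clauses can be refuted by first eliminating, by resolution, all variables that occur in no 3-clause. Each of these steps involves at most three variables, and at most $3b$ variables remain. This proves the following.

**Lemma 2.1.** Level $\max\{3,3b\}$ is infeasible for every unsatisfiable formula consisting of 2-clauses and $b$ 3-clauses.

### Random formulae

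The random formula $\Phi$ has $\lfloor pm\rfloor$ 3-clauses and $m-\lfloor pm\rfloor$ 2-clauses. They are drawn independently and uniformly, with distinct variables within each clause. 'With high probability' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

We use the following consequence of [3, theorem 1.1]. For large fixed $\lambda$, a set of at least $n+\lambda n^{2/3}$ random 2-clauses is satisfiable with probability at most $e^{-\Omega(\lambda^3)}+o(1)$.

In the Poisson formula $\Psi(c,\Delta)$ the multiplicities of the clauses are independent Poisson variables. The mean, or *rate*, is

$$r=\frac{c}{2n}\ \text{ for each 2-clause},\qquad \rho=\frac{3\Delta}{4n^2}\ \text{ for each 3-clause}.$$

The expected numbers of 2-clauses and 3-clauses are $cn+O(1)$ and $\Delta n+O(1)$.

Suppose that $m$ is critical, that $0<\Delta^-<p/(1-p)<\Delta^+$, and that $A$ is a large constant. Put $\Psi^\pm=\Psi(1\pm An^{-1/3},\Delta^\pm)$. The clause counts have standard deviation $O(\sqrt n)$, so there is a coupling with $\Psi^-\subseteq\Psi^+$, the additional clauses forming an independent Poisson formula, such that

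$$\Psi^-\subseteq\Phi\subseteq\Psi^+\quad\text{w.h.p.} \tag{3}$$

## 3. Satisfying a formula without using a given set of variables

Fix $A>0$ and $0<\Delta<2/3$, and let $c=1+An^{-1/3}$. Let $S$ be a set of $s\leqslant An^{1/3}$ variables. We regard *both* literals of each variable in $S$ as false, and try to satisfy $\Psi(c,\Delta)$ with the other variables. Throughout this section $n$ is large, and $C$ denotes constants that depend only on $\Delta$.

We use unit propagation with limited backtracking, an idea due to Frieze and Suen [8]. Near the threshold the backtracking has to be economical, and we reverse only one path of implications.

### 3.1. Unit propagation

Variables are assigned one at a time. A value may later be reversed, but a variable never becomes unassigned again.

A possible clause becomes *exposed* the first time it has no true literal and at most one unassigned literal. The algorithm inspects only exposed clauses. Given its history, the multiplicities of the other clauses are therefore still independent Poisson variables.

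A clause of the formula with no true literal is *pending* if it has exactly one unassigned literal, and *violated* if it has none. A *collision* occurs when two pending clauses have the same unassigned variable.

At step $t=1,2,\ldots$ we satisfy the oldest pending clause. If none is pending we take a *free step*, setting the first unassigned variable to true. In the absence of a collision, a step violates no clause.

Let $z$ be a literal that is still unassigned after step $t$. The newly exposed clauses containing $z$ consist of $z$, the literal just made false, and possibly one earlier false literal. Their total rate is

$$r_t=r+(2s+t-1)\rho\leqslant C/n .$$

The number of new pending clauses is thus Poisson with mean

$$1-\varepsilon_t:=2(n-s-t)\,r_t,$$

and their unassigned literals are independent and uniform. We have $\varepsilon_1=O(n^{-1/3})$ and $\varepsilon_{t+1}-\varepsilon_t=2r_t-2(n-s-t-1)\rho$. With $\kappa=(1-3\Delta/2)/2>0$, this gives

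$$\kappa/n\leqslant\varepsilon_{t+1}-\varepsilon_t\leqslant C/n. \tag{4}$$

Let $\mu_0$ be a large constant, to be chosen in section 3.4. Choose $B$ such that $n\varepsilon_t^3\geqslant\mu_0$ for all $t\geqslant Bn^{2/3}$.

### 3.2. The critical phase

W.h.p. no clause lies entirely within $S$. The number $\xi_0$ of initially pending clauses is Poisson with mean $O(n^{1/3})$, and their unassigned literals are again independent and uniform. Until the first collision, the number of pending clauses follows the recursion

$$Q_0=\xi_0,\qquad Q_t=\max\{Q_{t-1}-1,0\}+\xi_t,$$

where the $\xi_t$ are independent Poisson variables with means $1-\varepsilon_t$.

Put $W_t=\sum_{i=1}^t(\xi_i-1)$. Then $Q_t\leqslant\xi_0+1+2\max_{i\leqslant t}|W_i|$. By (4) and Kolmogorov's inequality, $n^{-1/3}\max_{t\leqslant Dn^{2/3}}Q_t$ is bounded in probability for each fixed $D$.

Between times $Bn^{2/3}$ and $Dn^{2/3}$, the increment of $W$ has mean at most $-(\kappa/2-o(1))(D-B)^2n^{1/3}$ and variance at most $Dn^{2/3}$. Hence there are constants $D$ and $D'$ for which, with probability at least $1/2$, the sequence $Q$ vanishes somewhere in this interval and stays below $D'n^{1/3}$ until then.

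Condition on values of the $\xi_t$ with this property. Only $O(n^{2/3})$ pending clauses are created up to that time, and each avoids a collision with conditional probability $1-O(n^{-2/3})$. Therefore, with probability bounded away from zero, the algorithm reaches a time $t\geqslant Bn^{2/3}$ with no clause pending or violated. We continue from the first such time.

### 3.3. Repairing a collision

The remaining steps are divided into *rounds*. A round begins with a free step and ends when no clause is pending. Consider a round that begins at step $t$, condition on the earlier history, and write $\varepsilon=\varepsilon_t$ and $\mu=n\varepsilon^3$.

Until its first collision the round builds a tree, rooted at the freely assigned variable. The parent of a pending clause, and of the variable that it later assigns, is the variable whose assignment exposed it.

At the first collision we reverse the values on the tree path from the root to the variable just assigned, and then resume propagation. The round *fails* if the reversal leaves a violated clause, or if there is another collision, immediately or later in the round.

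The reversal satisfies all clauses exposed by the last step, so it removes the collision. It violates no previously exposed clause, for the following reasons.

- A clause that assigned a path variable is now satisfied by the parent of that variable.
- A clause that assigned another variable of the round keeps its true literal.
- The older pending clauses keep their unassigned literals.
- Clauses of the formula exposed before the round are satisfied by variables assigned before the round.

**The size of the tree.** Let $T$ be the number of steps up to the first collision, or up to the end of the round if there is none. Put $U_1=1$. For $1\leqslant j\leqslant T$ let $U_{j+1}$ be the number of pending clauses after the $j$th step, before any reversal. Let $h_j$ be the number of variables on the path to the $j$th assigned variable.

By (4), the tree embeds in a Galton–Watson tree with Poisson$(1-\varepsilon)$ offspring. Let $Z_0,Z_1,\ldots$ be the generation sizes of the latter. Let $R$ be the larger of $\max_iZ_i$ and the number of nonempty generations. Since the search is breadth first,

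$$h_j\leqslant R,\qquad U_j\leqslant2R,\qquad T\leqslant R^2.$$

The probabilities $q_i=\mathbb P(Z_i>0)$ satisfy $q_{i+1}=1-e^{-(1-\varepsilon)q_i}$. The inequality $1-e^{-u}\leqslant u/(1+u/2)$ gives $1/q_{i+1}\geqslant e^{\varepsilon}/q_i+1/2$. Moreover, $e^{\varepsilon Z_i}-1$ is a nonnegative supermartingale, because $(1-\varepsilon)(e^\varepsilon-1)\leqslant\varepsilon$. These two facts yield

$$\mathbb P(R\geqslant y)\leqslant\frac{3(e^\varepsilon-1)}{e^{\varepsilon y}-1}\qquad(y=1,2,\ldots),$$

and hence

$$\mathbb E R^k\leqslant C\varepsilon^{1-k}\qquad(2\leqslant k\leqslant6). \tag{5}$$

**The probability of failure.** Given the history, the $j$th step causes a collision with probability at most $CU_j/n$. Suppose that it does. Every clause newly exposed by the reversal contains one of the $h_j$ literals just made false.

If such a clause has no unassigned literal, it contains a second variable of the current round, since otherwise it would have been exposed when the round began. A violated clause therefore appears with probability at most $Ch_jj/n$.

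The other newly exposed clauses have rate at most $Ch_j/n$ for each unassigned literal, and total rate at most $h_j$. An immediate second collision thus has probability at most $Ch_j(U_j+h_j)/n$. The number of pending clauses after the reversal is stochastically at most $U_j+\mathrm{Poisson}(h_j)$.

In each later step, the number $U\geqslant1$ of pending clauses changes to $U'$, where

$$\mathbb E(U'-U)\leqslant-\varepsilon,\qquad \mathbb E(U'^2-U^2)\leqslant1-2\varepsilon U.$$

So $U^2/(2\varepsilon)+U/(2\varepsilon^2)$ decreases in expectation by at least $U$. Its initial value bounds the expected sum of $U$ over the rest of the round, stopped at a collision. Multiplying by $C/n$ bounds the probability of such a collision.

Altogether, the probability of failure after a first collision at step $j$ is at most

$$\frac Cn\left(h_jj+\frac{(U_j+h_j)^2}{\varepsilon}+\frac{U_j+h_j}{\varepsilon^2}\right).$$

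This quantity is determined before step $j$. We multiply it by $CU_j/n$, sum over $j\leqslant T$ and use (5):

$$\mathbb P(\text{the round fails})\leqslant\frac C{n^2}\,\mathbb E\left(R^6+\frac{R^5}{\varepsilon}+\frac{R^4}{\varepsilon^2}\right)\leqslant\frac{C}{n^2\varepsilon^5}. \tag{6}$$

### 3.4. Summing over the rounds

We next show that rounds are long on average. A collision has probability at most $C\,\mathbb ER^3/n$, and $U_{T+1}=0$ if there is none. By (5) and the Cauchy–Schwarz inequality, $\mathbb EU_{T+1}\leqslant C\mu^{-1/2}$. Also $\mathbb ET^2\leqslant C\varepsilon^{-3}$. Optional stopping and (4) now give

$$1-\mathbb EU_{T+1}=\mathbb E\sum_{j=1}^T\varepsilon_{t+j-1}\leqslant\varepsilon\,\mathbb ET+C/\mu .$$

If $\mu_0$ is large, it follows that

$$\mathbb E\min\{T,\varepsilon n\}\geqslant\mathbb ET-\frac{\mathbb ET^2}{\varepsilon n}\geqslant\frac1{2\varepsilon}.$$

We have $\varepsilon_i\leqslant C\varepsilon$ for $t\leqslant i\leqslant t+\varepsilon n$. The bound (6) is therefore at most $Cn^{-2}\,\mathbb E\sum_i\varepsilon_i^{-4}$, where $i$ runs over the steps of the round. Different rounds use different steps, so by (4) the probability that some round fails is at most

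$$\frac C{n^2}\sum_{i\geqslant Bn^{2/3}}\varepsilon_i^{-4}\leqslant\frac C{\mu_0}.$$

We choose $\mu_0$ so that this is at most $1/2$. If no round fails, every clause is satisfied at the end. Together with section 3.2, this proves the lemma that we need.

**Lemma 3.1.** Let $A>0$ and $0<\Delta<2/3$. There is an $\eta_0>0$ such that the following holds for all large $n$ and every given set $S$ of at most $An^{1/3}$ variables. With probability at least $\eta_0$, some assignment to the variables outside $S$ satisfies every clause of $\Psi(1+An^{-1/3},\Delta)$.

*Remark.* If $S=\emptyset$ and $c=1-\lambda n^{-1/3}$ with $\lambda$ large and fixed, then sections 3.3 and 3.4 apply from the first step and give failure probability $O(\lambda^{-3})$. Combined with [3], this shows for $0<p<2/5$ that $m$ is critical whenever the probability of satisfiability stays away from 0 and 1. Critical $m$ therefore includes the experimental setting of [5], where about half of the formulae are unsatisfiable.

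## 4. Undetected unsatisfiability for $p<2/5$

Let $0<p<2/5$ and let $m$ be critical. Fix a minimally unsatisfiable set $H$ of $k$ 3-clauses on $\nu$ variables. By minimality, each variable occurs with both signs.

### 4.1. Subdividing a formula

Suppose that a variable of $H$ has $i$ positive and $j$ negative occurrences. Take a binary tree with $i$ leaves, called *sources*, directed towards its root. Take another with $j$ leaves, called *sinks*, directed away from its root. (A tree with one leaf is a single vertex.) Add an arc from the first root to the second. The resulting tree has $2(i+j)-3$ arcs, and every source reaches every sink. Fix one such tree for each variable. In total there are $6k-3\nu$ arcs.

A *subdivision* $K$ of $H$ is obtained as follows.

1. Replace each arc by a directed path of positive length.
2. Label all vertices by literals on distinct variables.
3. For each arc $z\to z'$, include the clause $\neg z\vee z'$.
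4. Include the clauses of $H$, replacing each positive occurrence by its own source and each negative occurrence by the negation of its own sink.

The formula $K$ is unsatisfiable. Otherwise we could satisfy $H$ by making a variable true exactly when one of its sources is true.

It is also minimally unsatisfiable. If a 3-clause is deleted, we satisfy the remaining clauses of $H$ and give each tree the value of its variable. If an arc is deleted, then either the part of the tree on its tail side has a source and no sink, or the part on its head side has a sink and no source. In the first case, let such a source belong to the clause $\mathbf C$ of $H$. Take an assignment satisfying $H\setminus\{\mathbf C\}$, copy it to the trees, and then make the whole tail side true. All remaining clauses are now satisfied. In the second case we argue in the same way, making the head side false.

### 4.2. Counting the subdivisions

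Use (3) with $\Delta^+<2/3$ and $A\geqslant6k$. Consider the subdivisions whose paths have length at most $n^{1/3}$. Each has $s\leqslant An^{1/3}$ variables and $s-\nu$ 2-clauses.

Let $E_K$ be the event that

- $K\subseteq\Psi^-$, and
- some assignment to the variables outside $K$ satisfies all clauses of $\Psi^+$ that do not belong to $K$.

These two conditions concern different clauses and are independent. By lemma 3.1, the second has probability at least $\eta_0$.

On $E_K$, the formula $K$ is the *only* minimally unsatisfiable subformula of $\Psi^+$. The events $E_K$ are therefore disjoint, and a first moment calculation suffices:

$$\mathbb P\Big(\bigcup_KE_K\Big)\geqslant\eta_0\sum_K\mathbb P(K\subseteq\Psi^-). \tag{7}$$

For given path lengths there are $(1-o(1))(2n)^s$ labellings, since $s^2=o(n)$. The sum of $\mathbb P(K\subseteq\Psi^-)$ over these labellings is

$$(1-o(1))\,(2n)^s\left(\frac{1-An^{-1/3}}{2n}\right)^{s-\nu}\left(\frac{3\Delta^-}{4n^2}\right)^k=\Theta(n^{\nu-2k}).$$

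The number of choices for the path lengths is $\lfloor n^{1/3}\rfloor^{6k-3\nu}=\Theta(n^{2k-\nu})$, so the powers of $n$ cancel.

A formula $K$ arises at most $(3k)!$ times. Indeed, once the occurrences in its 3-clauses are matched with those in $H$, the leaves of its trees are identified, and this determines all lengths and labels. Hence the right-hand side of (7) is bounded away from zero. By (3), we have proved the following.

**Theorem 4.1.** Let $0<p<2/5$ be fixed, let $m$ be critical, and let $H$ be a fixed minimally unsatisfiable set of 3-clauses. With probability bounded away from zero as $n\to\infty$, the formula $\Phi$ contains a subdivision $K$ of $H$, and all its other clauses can be satisfied by an assignment to the variables outside $K$.

### 4.3. The failure rate

Given $d\geqslant 3$, take an unsatisfiable set of 3-clauses with a feasible level $d$ functional $L$ [9,15]. Let $H$ be a minimally unsatisfiable subset of it, and suppose that the event of theorem 4.1 occurs.

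Define a substitution $\pi$ by replacing each tree label by the corresponding variable of $H$, and each variable outside $K$ by its assigned value. This does not increase degrees. For every clause $\mathbf C$ of $\Phi$, either $f_{\mathbf C}\circ\pi=0$, or $\mathbf C$ is a 3-clause and $f_{\mathbf C}\circ\pi=f_{\mathbf C'}$ for a clause $\mathbf C'$ of $H$. So $g\mapsto L(g\circ\pi)$ is feasible for $\Phi$, although $\Phi$ is unsatisfiable. The K–Z and gap relaxations are then feasible too. This answers our question.

**Theorem 4.2.** Let $0<p<2/5$ be fixed and let $m$ be critical. For the gap relaxation, for the K–Z relaxation, and for each fixed level of the Lasserre hierarchy,

$$\liminf_{n\to\infty}\ \mathbb P(\Phi\text{ is unsatisfiable and the relaxation is feasible})>0.$$

In particular, the failure rate is bounded away from zero.

## 5. Feasible solutions by rotation

We now give a deterministic condition under which the K–Z relaxation detects nothing beyond the 2-clauses. The vectors will turn slowly along long paths, as in the familiar solution of the MAX-CUT relaxation on a long odd cycle. All vectors lie in $\mathbb R^4$, and we call $u\cdot v_T$ the *height* of $u$.

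### 5.1. Chains of implications

Write a unit vector other than $\pm v_T$ as

$$u=\tanh(\tau)\,v_T+\operatorname{sech}(\tau)\,w,$$

where $w$ lies on the unit sphere $\mathcal S^2$ orthogonal to $v_T$. For an implication from a literal with vector $u$ to one with vector $u'$, the left-hand side of (1) is

$$(v_T+u)\cdot(v_T-u')=\operatorname{sech}(\tau)\operatorname{sech}(\tau')\,\big(e^{\tau-\tau'}-w\cdot w'\big). \tag{8}$$

Consider a chain of $\ell$ implications whose two end vectors are prescribed. Suppose that their heights lie in $[-1/3,1/3]$, and that the last height exceeds the first by at least $1/6$. Then $\tau$ has to increase by some $\theta\geqslant1/6$, and we let it do so in equal steps. By (8), it remains to join two given points of $\mathcal S^2$ by $\ell$ steps, each of angle exactly

$$\varphi=\arccos(e^{-\theta/\ell})<\pi/2.$$

Two such steps reach every point within distance $2\varphi$, by continuity. By induction along a geodesic, $j\geqslant2$ steps reach every point within distance $\min\{j\varphi,\pi\}$. Since $\varphi=\Omega(\ell^{-1/2})$, there is an absolute constant $\ell_0\geqslant2$ such that $\ell\varphi\geqslant\pi$ for all $\ell\geqslant\ell_0$. Every such chain of length at least $\ell_0$ can therefore be completed.

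### 5.2. Well spaced formulae

The *core* of a formula is its largest subformula without pure literals. The pure literal rule satisfies all other clauses, using only variables outside the core.

A *node* of the core is a 3-clause, or a variable with at least three occurrences in the core. All other vertices of the clause–variable incidence graph of the core have degree two. A *thread* is a path of positive length in this graph whose ends are nodes (possibly the same node) and whose inner vertices are not.

**Definition 5.1.** A formula is *well spaced* if every thread of its core contains at least $\ell_0$ 2-clauses, and no 3-clause outside the core contains two core variables.

This property passes to subformulae. Every thread of the smaller core contains a thread of the larger one. If a 3-clause belongs only to the larger core, then each of its variables has just one other occurrence there, and so is absent from the smaller core.

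Now take a well spaced formula and an assignment $\sigma$ that satisfies its 2-clauses. We choose vectors as follows.

- Variables outside the core receive $\pm v_T$ according to the pure literal rule (arbitrarily, if it leaves them unassigned).
- Variables in components of the core without nodes receive $\pm v_T$ according to $\sigma$.
- For each variable that is a node, the literal that is true under $\sigma$ receives a common unit vector $u$ of height $1/6$.
- The literals of each 3-clause of the core receive three vectors that form a regular tetrahedron with $v_T$. All their inner products and heights are $-1/3$, so (2) holds with equality.

The 2-clauses of a thread form a chain $z_0\to\cdots\to z_\ell$. Either $z_0$ occurs in a 3-clause and has height $-1/3$, or its vector is $\pm u$. Either $\neg z_\ell$ occurs in a 3-clause, so that $z_\ell$ has height $1/3$, or the vector of $z_\ell$ is $\pm u$. The chain cannot lead from $u$ to $-u$, because $\sigma$ satisfies it.

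If the two end vectors are equal, we use this vector along the whole chain. Otherwise the height increases by at least $1/6$, and section 5.1 applies.

Finally, a clause outside the core has a literal with vector $v_T$, and at most one of its vectors differs from $\pm v_T$. Its constraints are affine in the height of that vector and hold at heights $\pm1$. They therefore hold in between, and we obtain the following.

**Lemma 5.2.** If a subformula of a well spaced formula has satisfiable 2-clauses, then its K–Z relaxation is feasible.

## 6. The strength of the relaxations for $p<1/4$

Fix $A>0$ and $0<\Delta<1/3$, and let $c=1+An^{-1/3}$. We show that $\Psi(c,\Delta)$ is well spaced w.h.p. The main point is that a large core would contain more cycles of implications than a critical formula has.

In this section we enlarge $\Psi$ by allowing repeated variables in a clause. Each ordered pair of literals has rate $r/2$, and each ordered triple has rate $\rho/6$.

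Let $V$ be the set of core variables, and put $N=|V|$. Let the core have $h$ 2-clauses and $b$ 3-clauses, and write

$$k=2h+3b=2N+a,\qquad x=N^{3/2}n^{-1/2}.$$

Thus $a\geqslant0$ counts the surplus occurrences of literals, and $a+b=2(h+2b-N)$ is even. We fix a small $\eta>0$, depending on $\Delta$.

### 6.1. The core is small and sparse

The first step is the usual analysis of the pure literal rule (cf. [4]). Say that every literal survives 0 rounds, and that $z$ survives $i+1$ rounds if $\neg z$ occurs in a clause whose other literals survive $i$ rounds. Literals of the core survive every round.

Neighbourhoods of fixed radius converge to Poisson trees. The probability of surviving $i$ rounds therefore tends to $q_i$, where

$$q_0=1,\qquad q_{i+1}=1-\exp\big(-q_i-\tfrac32\Delta q_i^2\big).$$

Since $3\Delta/2<1/2$ and $-\log(1-q)>q+q^2/2$ on $(0,1)$, we have $q_i\to0$. Hence $\mathbb EN=o(n)$.

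If a given set of $N$ variables spans $h'$ 2-clauses and $b'$ 3-clauses, then $\mathbb E\,(n/N)^{h'+2b'}\leqslant e^{(c+\Delta)N}\leqslant e^{2N}$. By Markov's inequality and a union bound, some set of $N$ variables has $h'+2b'>(1+\eta/2)N$ with probability at most $\big(e^3(N/n)^{\eta/2}\big)^N$. For a small enough $\delta>0$, the sum of these bounds over $1\leqslant N\leqslant\delta n$ is $o(1)$. We also take $\delta\leqslant\eta^2$. Thus w.h.p.

$$N\leqslant\delta n\quad\text{and}\quad a+b\leqslant\eta N. \tag{9}$$

### 6.2. The distribution of the core

The core has variable set $V$ if and only if the following two conditions hold.

1. The clauses inside $V$ contain all $2N$ literals on $V$.
2. Every nonempty set of clauses not inside $V$ has a pure literal whose variable is outside $V$.

These events are independent, and the second is decreasing. Given $V$, the pair $(a,b)$ therefore has probability proportional to

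$$w(a,b)=M(k)\,\frac{(r/2)^h}{h!}\,\frac{(\rho/6)^b}{b!},$$

where $M(k)$ counts the surjections from $k$ positions onto $2N$ literals. Given $(a,b)$ as well, the surjection is uniform. Given also the number of occurrences of each literal, the core is obtained from a uniform bijection between the positions and labelled copies of the literals.

Let $\mathbb P'$ and $\mathbb E'$ refer to conditioning on $V$ and on (9). In this subsection and the next, we assume that $N\geqslant Bn^{1/3}$ for a large constant $B$. Then $x\geqslant B^{3/2}$ is large.

There are $2N(k+1)$ ways to insert a further literal into a surjective sequence of length $k$. Each result arises at most $2(a+1)$ times, because the inserted literal must be a repeated one. Hence $M(k+1)\geqslant2N^2M(k)/(a+1)$. Using $h+2\leqslant(1+\eta)N$ and $c\geqslant 1$, we obtain

$$(a+1)\,w(a+1,b-1)\geqslant\frac{b\,w(a,b)}{\Delta(1+\eta)^2}\quad(b\geqslant1),\qquad w(a+2,b)\geqslant\frac{x^2\,w(a,b)}{2(a+2)^2}.$$

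The first comparison preserves $a+b$, so summing it gives

$$\mathbb E'b\leqslant\Delta(1+\eta)^2\,\mathbb E'a. \tag{10}$$

The second shows that $\mathbb P'(a+b=j+2)\geqslant2\,\mathbb P'(a+b=j)$ for $j\leqslant x/4$. (Here $j+2\leqslant\eta N$, since $x\leqslant\sqrt\delta\,N$.) Thus $a+b>x/4$ with probability at least $1/2$, and (10) gives

$$\mathbb E'a\geqslant x/11. \tag{11}$$

Let $a^*$ be the number of variables that are nodes, and put $Y=a-a^*$. Given $(a,b)$, the probability that each literal $z$ occurs $1+e_z$ times is proportional to $\prod_z1/(1+e_z)!$. Compare this with throwing $a$ balls independently and uniformly onto the literals. The relative density is proportional to $\prod_z2^{e_z}/(1+e_z)$, which lies between $1$ and $2^Y$.

For the independent balls, $Y$ is dominated by a binomial variable with parameters $a$ and $a/N$, so $4^Y$ has mean at most $e^{3a^2/N}$. In the core, $2^Y$ therefore has mean at most $e^{3a^2/N}$. By Jensen's inequality the mean of $Y$ is at most $5a^2/N$, and so

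$$\mathbb E'a^*\geqslant(1-5\eta)\,\mathbb E'a. \tag{12}$$

### 6.3. Counting cycles of implications

Put $\ell=\lceil n^{1/3}\rceil$. For large $B$ we have $\ell\leqslant\eta N$. Let $Z$ count the sequences of $\ell$ distinct 2-clauses of $\Psi$, each with an ordering of its two positions, that read

$$\neg z_1\vee z_2,\quad\neg z_2\vee z_3,\quad\ldots,\quad\neg z_\ell\vee z_1.$$

Repeated copies of a clause count as distinct. The factorial moments of the Poisson distribution give

$$\mathbb EZ=(2nr)^\ell=c^\ell\leqslant e^{2A}. \tag{13}$$

For a lower bound we count such sequences within the core, given $V$, $a$, $b$ and the numbers of occurrences. Choose $\ell$ distinct variables in order, and for each an ordered pair of oppositely signed copies. Every variable has at least two such pairs, and every node has at least four. The number of choices is thus at least

$$\mathbb E2^X\prod_{i=0}^{\ell-1}(2N-2i),$$

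where $X$ is the number of nodes in a uniform $\ell$-subset of $V$. A choice yields a sequence counted by $Z$ if $\ell$ prescribed disjoint pairs of copies form 2-clauses. This has probability

$$\prod_{i=0}^{\ell-1}\frac{2h-2i}{(k-2i)(k-2i-1)}.$$

The conditional mean of $Z$ is therefore at least

$$\mathbb E2^X\prod_{i=0}^{\ell-1}\left(1-\frac a{k-2i}\right)\left(1-\frac{3b}{k-2i}\right). \tag{14}$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [16]. Since $\log(1+q)\geqslant q(1-q)$ for $0\leqslant q\leqslant1$, it follows that

$$\log\mathbb E2^X\geqslant\operatorname{Var}X\geqslant(1-\eta)^2\,\ell a^*/N.$$

The logarithm of (14) is consequently at least

$$\frac\ell N\left((1-\eta)^2a^*-(1+O(\eta))\,\frac{a+3b}2\right).$$

We now apply Jensen's inequality and (10)–(12). For small $\eta$ they give

$$\log\mathbb E'Z\geqslant\frac\ell N\left(\frac{1-3\Delta}2-O(\eta)\right)\mathbb E'a\geqslant\gamma\,\frac{\ell x}N\geqslant\gamma\sqrt B,$$

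where $\gamma>0$ depends only on $\Delta$. Comparison with (13) yields

$$\mathbb P(N\geqslant Bn^{1/3})\leqslant e^{2A-\gamma\sqrt B}+o(1). \tag{15}$$

### 6.4. The threads are long

It remains to treat $1\leqslant N\leqslant Bn^{1/3}$, with $B$ fixed. The power series $(e^u-1)/u$ is coefficientwise at most $e^u$, so $M(k)\leqslant k!\,(2N)^a/a!$. Under (9) we also have $k!/(2N)!\leqslant(3N)^a$, and $N!/h!\leqslant N^{N-h}$ always. Hence

$$\frac{w(a,b)}{w(0,0)}\leqslant\frac{(3\sqrt c\,x)^a}{a!}\,\frac{(\Delta x)^b}{b!},\qquad\text{so that}\qquad\mathbb P'(a+b=j)\leqslant\frac{(4x)^j}{j!}.$$

As $x\leqslant B^{3/2}$, we get $\mathbb E'(a+b)^2=O(x)$, with a constant depending on $B$.

There are at most $3(a+b)$ ends of threads. Starting from one of them, reveal the random bijection along the thread for at most $2\ell_0+1$ edges. The probability of reaching another end is $O((a+b)/N)$. Under $\mathbb P'$, some thread therefore has fewer than $\ell_0$ 2-clauses with probability $O(x/N)=O(n^{-1/3})$.

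The clauses not inside $V$ are conditioned only on a decreasing event. By Harris's inequality, the probability that one of them is a 3-clause with two variables in $V$ is at most its unconditional value, which is $O(N^2/n)=o(1)$.

Letting $B\to\infty$ in (15), we arrive at the following description of the core.

**Lemma 6.1.** Let $A>0$ and $0<\Delta<1/3$ be fixed. Then $\Psi(1+An^{-1/3},\Delta)$ is well spaced w.h.p., and the number of 3-clauses in its core is bounded in probability.

### 6.5. Consequences for the relaxations

Let $0<p<1/4$, let $m$ be arbitrary, and fix a large $A$.

If $\Phi$ has at least $n+\tfrac12An^{2/3}$ 2-clauses, then by [3] they are unsatisfiable with probability at least $1-e^{-\Omega(A^3)}-o(1)$. In that case all our relaxations are infeasible.

Otherwise we may couple so that $\Phi\subseteq\Psi(1+An^{-1/3},\Delta)$ w.h.p., where $p/(1-p)<\Delta<1/3$. By lemmas 5.2 and 6.1, w.h.p. satisfiability of the 2-clauses implies K–Z feasibility. Moreover, if $\Phi$ is unsatisfiable then so is its core, which lies in the core of $\Psi$. By lemmas 2.1 and 6.1, any level $d(n)\to\infty$ detects this w.h.p.

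Letting $A\to\infty$ proves the first two parts of the next theorem. The third follows from the second and from theorem 4.2, which also shows that a critical formula is unsatisfiable with probability bounded away from zero.

**Theorem 6.2.** Let $0<p<1/4$ be fixed.

1. For every $m=m(n)$, w.h.p. the following are equivalent: the gap relaxation of $\Phi$ is feasible; its K–Z relaxation is feasible; its 2-clauses are satisfiable.
2. For every $m=m(n)$ and every $d(n)\to\infty$, w.h.p. level $d(n)$ of the Lasserre hierarchy is feasible if and only if $\Phi$ is satisfiable.
3. For critical $m$, the failure rate of level $d(n)$ tends to zero if and only if $d(n)\to\infty$.

## 7. Conclusions and future research

For $0<p<2/5$ the 3-clauses do not move the satisfiability threshold. At the threshold, however, they create obstructions of arbitrary complexity, each with probability bounded away from zero. Neither the gap relaxation nor any fixed level of the Lasserre hierarchy therefore has a vanishing failure rate there. Our lower bounds are not explicit and may be small, so they are compatible with the low rates observed in [5].

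For $0<p<1/4$ we have also identified the failures. Up to an event of vanishing probability, the gap and Karloff–Zwick relaxations miss exactly the unsatisfiable formulae whose 2-clauses are satisfiable. In this range, the extra Karloff–Zwick constraints give no asymptotic gain in detecting unsatisfiability.

We do not know whether theorem 6.2 extends to $1/4\leqslant p<2/5$, a range that includes the value $p=0.3$ tested in [5]. For $p>1/4$ the recursion in section 6.1 has a positive fixed point, so the reduction to a small core is no longer available. The failure rate at $p=2/5$ also remains open.
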